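\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\ID}{\mathbb D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\bG}{\mathbf G}
\newcommand{\im}{{\rm i}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{Ptychography with an Arbitrary Phase Mask: Stability and Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The conditioning of two-dimensional ptychography of a randomly phased object is determined, up to a subpolynomial factor, for every $m\times m$ phase mask and a general class of scans of bounded redundancy. The global stability constant and the spectral gap of the alternating projection and Douglas-Rachford algorithms are both shown to lie between $m^{-\ep}\Gamma$ and $C\Gamma$ with high probability, where $\Gamma$ is an explicit function of the mask and the scan.

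For an $n\times n$ object and the raster scan with $50\%$ overlap and $q^2$ positions, $\Gamma$ is evaluated for several families of masks. An i.i.d.\ mask attains the best possible order $q^{-2}$, and so does an explicit cubic phase mask. Every Fresnel mask has $\Gamma=O(n^{-2/3})$, the exact order being set by the Diophantine properties of its curvature. For a random mask made of $r\times r$ blocks the best $q$ is of order $(n/r)^{1/3}$.
\end{abstract}

\maketitle

\section{Introduction}

In ptychography an extended object is recovered from the diffraction patterns produced by one localized illumination, called the mask or probe, as it moves over overlapping positions (see the survey \cite{FS}). The outcome is known to depend strongly on the mask. Structured or diffuse illuminations give better reconstructions than smooth ones \cite{GS,Pelz,Od}, and a large overlap does not make up for an unsuitable probe \cite{Ribet}.

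Chen and Fannjiang \cite{CF} studied uniqueness for a mask with independent random phases. They showed that one number $\gamma<1$ governs the local convergence of alternating projections (AP) and of the Douglas-Rachford algorithm (DR). For the raster scan with $50\%$ overlap and $q^2$ positions they proved $\gamma>1-C/q^2$. This bound is the same for all masks, and no quantitative bound in the other direction was given. In their experiments on randomly phased objects, however, the mask matters a great deal. More complex masks converge faster and favor smaller $q$, and the error of a Fresnel mask spikes at special values of its curvature. They raised the question of what distinguishes a good mask.

The quantitative theory developed elsewhere does not answer this question. Lifting methods \cite{IPSV,PS} need as many data as there are pairs of jointly illuminated pixels, whereas a practical scan records a bounded number of data per pixel. Guarantees for coded diffraction patterns, including the recent \cite{HL,Cai}, use a growing number of independent random masks that each cover the whole object.

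The purpose of this work is to answer the question for randomly phased objects. We determine $1-\gamma$ and the optimal global noise amplification, up to a factor $m^{o(1)}$, for \emph{every} phase mask.

\subsection{Oversampled diffraction patterns}

Let $\cM=\{0,\dots,m-1\}^2$. The oversampled Fourier transform
\[
\Phi u(w)=\frac1{2m-1}\sum_x u(x)e^{-2\pi\im x\cdot w},\qquad w\in\mathcal L=\frac{1}{2m-1}\{0,\dots,2m-2\}^2,
\]
is an isometry on the arrays supported in any given square of side $2m-1$. A phase mask is any $\mu$ with $|\mu|=1$ on $\cM$ and $\mu=0$ elsewhere. For a set of shifts $\cT\subset\IZ_n^2$, define the windows $\cM^t=t+\cM$, the shifted masks $\mu^t(x)=\mu(x-t)$ and the object domain $\Omega=\bigcup_t\cM^t$. For $g\in\IC^\Omega$ put
\[
A^*g=\big(\Phi(\mu^tg)\big)_{t\in\cT},
\]
where each $\mu^tg$ is read in the coordinates of its own window. The data of the object $f$ are $b=|A^*f|$. For a lattice vector, $|k|$ is the maximum norm, taken modulo $n$ on $\IZ_n^2$.

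\subsection{Schemes and objects}\label{sec:ass}

Fix $0<\kappa\le1/4$ and $D>1$. Throughout we assume $3m/2\le n\le m^D$ and the following.
\begin{itemize}
\item[(S1)] If two distinct windows $\cM^s,\cM^t$ intersect, then $|2(s-t)|\ge\kappa m$.
\item[(S2)] There are at least two windows, and their intersection graph is connected. Any two intersecting windows are the ends of a chain of at most $1/\kappa$ windows in which consecutive ones share at least $\kappa m^2$ pixels.
\item[(O)] The moduli $|f(x)|\in[\kappa,1]$, $x\in\Omega$, are arbitrary and deterministic. The phases are independent and uniform on $[0,2\pi]$.
\end{itemize}
By (S1) the shifts are $\kappa m/2$-separated, so any square of side $3m$ meets a bounded number of windows. The scan need not be regular or periodic.

The main example is the \emph{minimalist scheme} of \cite{CF}, in which $m$ is even, $n=qm/2$ and $\cT=\frac m2\IZ_q^2$. It satisfies (S1) and (S2) for all $q\ge3$. The factor $2$ in (S1) excludes $q=2$, where twin images can occur \cite{CF}.

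\subsection{Main contributions}

Let $\dist(g,f)=\min_\theta\|A^*(g-e^{\im\theta}f)\|$. We study the global stability constant
\[
S=\inf\Big\{\frac{\|\,|A^*g|-b\,\|^2}{\dist(g,f)^2}:\ g\in\IC^\Omega,\ \dist(g,f)>0\Big\}
\]
and the spectral gap
\begin{equation}\label{gap}
1-\gamma^2=\min\big\{\|\Re(\bar\omega\odot A^*h)\|^2:\ \|A^*h\|=1,\ \Re\langle A^*h,\im A^*f\rangle=0\big\}.
\end{equation}
Here $\omega=A^*f/b$ entrywise, and $\odot$ is the entrywise product. This $\gamma$ is the one in \cite{CF}, where $\gamma^2$ and $\gamma$ appear as the local rates of AP and DR.

Suppose every exit wave $\mu^tf$ is translated by $k$ and multiplied by a phase factor $c_t$. No diffraction pattern changes, but the new waves no longer come from a single object. Their inconsistency is measured by the Hermitian form
\[
Q_k(c)=\frac1{m^2}\sum_{x\in\IZ_n^2}\min_{\zeta\in\IC}\sum_{t\in\cT}\big|c_t\mu^t(x-k)-\zeta\mu^t(x)\big|^2,\qquad c\in\IC^\cT.
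\]
We define
\[
\Gamma=\min\Big\{Q_k(c):\ |k|\le m/4,\ \|c\|=1,\ \text{and }\textstyle\sum_tc_t=0\text{ if }k=0\Big\}.
\]
Our main result (Theorems \ref{thm:low} and \ref{thm:up}) is that for every mask and every $\ep>0$, with high probability,
\begin{equation}\label{main}
m^{-\ep}\,\Gamma\ \le\ S\ \le\ 1-\gamma^2\ \le\ C\,\Gamma .
\end{equation}
Thus translations and phase changes of the exit waves account for all the ill-conditioning of the problem, local or global, up to the factor $m^\ep$.

For the minimalist scheme we express $\Gamma$ through the correlations of two sheared copies of the mask (Proposition \ref{prop:shear}). This gives the following orders (Corollary \ref{cor:masks}), where $\|\cdot\|_{\IR/\IZ}$ is the distance to the nearest integer.
\[
\begin{array}{l|l}
\text{mask}&\text{order of }\Gamma\\ \hline
\text{plain}&\min\{q^{-2},\,m^{-1}\}\\
\text{Fresnel, with parameter }\rho&\min\{q^{-2},\ \min_{j\ge1}(j/m+q^{-2}\|jq\rho/2\|_{\IR/\IZ}^2)\}\\
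\text{cubic, with parameter }\rho\le1&\min\{q^{-2},\,\rho^2+m^{-1}\}\\
\text{random, constant on $s\times s$ blocks}&\min\{q^{-2},\,s^{-1}\}
\end{array}
\]
In particular, one explicit deterministic mask and about $16n^2$ data give global noise amplification $q\,m^{o(1)}$, and no mask does better than order $q$.

The closest earlier result for general masks is due to Preskitt and Saab \cite{PS}. They compute the condition number of the lifted linear system, in the much more redundant regime where that system is invertible. Iwen, Merhi and Perlmutter \cite{IMP} give worst-case lower bounds on the noise amplification of local measurements. Graph Laplacians and Cheeger constants have been connected with ptychography in \cite{MTW,IPSV} and with continuous Gabor phase retrieval in \cite{GR}. For a single pattern, Barnett, Epstein, Greengard and Magland \cite{BEGM} identified combinations of opposite translates as a source of ill-conditioning. Our test vectors for the last inequality in \eqref{main} combine their observation with the test vectors of \cite{CF}.

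The main work lies in the first inequality. It rests on a stable form of the classical uniqueness theorem for one pattern (Theorem \ref{thm:one}), which we prove first.

\section{Stability of a single diffraction pattern}\label{sec:one}

For an array $\psi$ on $\cM$, let $\psi^\sharp(x)=\overline{\psi((m-1,m-1)-x)}$ be its twin. If the $z$-transform of $\psi$ is irreducible, then $|\Phi u|=|\Phi\psi|$ forces $u$ to be a multiple of a translate of $\psi$ or $\psi^\sharp$ \cite{BS,Hayes}. Random phases give irreducibility almost surely \cite{F12}. We show that an approximate solution is close to a linear combination of short translates.

\begin{thm}\label{thm:one}
Let $\psi\in\IC^\cM$ satisfy (O), and let $\ep,D>0$. There is $\ep'>0$ such that, for $m\ge m_0(\kappa,\ep,D)$, the following holds with probability at least $1-m^{-D}$. For every $u\in\IC^\cM$ there are arrays $a,a'$ supported in $\{|k|\le m^{1-\ep'}\}$ with
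\[
\|u-a*\psi-a'*\psi^\sharp\|_{\ell^2(\IZ^2)}\le m^\ep\big\|\,|\Phi u|-|\Phi\psi|\,\big\|+m^{-D}\|u-\psi\|.
\]
Moreover, convolution with $\psi$ or $\psi^\sharp$ has norm at most $m\log m$ on $\ell^2(\IZ^2)$.
\end{thm}

In this section and the appendix, $m$ is large, and the constants in $\lesssim$ may depend on $\kappa,\ep,D$. The exponents $C_1$ and $C_2=2C_1+7$ below are absolute.

\subsection{The diffracted field as an entire function}

Put $\xi_x=2x/(m-1)-(1,1)$, which lies in $[-1,1]^2$ for $x\in\cM$, and define
\[
F(z)=\frac1m\sum_x\psi(x)e^{\im\xi_x\cdot z},\qquad G(z)=\frac1m\sum_xu(x)e^{\im\xi_x\cdot z},\qquad z\in\IC^2.
\]
The twin $\psi^\sharp$ corresponds to $F^\sharp(z)=\overline{F(\bar z)}$. Up to a common sign, these functions have period $T=\pi(m-1)$ in each variable. We write
\[
\phi(z)=|\Im z_1|+|\Im z_2|,\qquad [V](z)=|V(z)|e^{-\phi(z)},\qquad \ID(r)=\{|z_1|<r,\ |z_2|<r\},
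\]
and $Z=\{F=0\}$.

We use two standard bounds for an exponential sum $V$ with frequencies in $[-s,s]^2$, $s\le2$. If $|V|\le1$ on $\IR^2$, then $|\partial^\alpha V|\le s^{|\alpha|}e^{s\phi}$ by Bernstein's inequality. If $|V(v)|\le(1+|v|)^4$ on $\IR^2$, then
\begin{equation}\label{PL}
|V(z)|+|\nabla V(z)|\lesssim(1+|z|)^8e^{s\phi(z)}.
\end{equation}
This follows by applying the maximum principle to $V\prod_je^{\pm\im sz_j}(z_j\pm\im)^{-4}$ on products of half-planes, and then Cauchy's estimate.

Fix $\tau=m^{-\ep/(C_2+1)}$. Randomness enters only through the next proposition, which is proved in the appendix.

\begin{prop}\label{prop:reg}
There are fixed integers $B,J$ and fixed positive powers $\delta^{-1},L,\ell$ of $m$ satisfying
\begin{equation}\label{scales}
\delta^{-20}\le\tau^{-1},\qquad L^{20}\le\delta^{-1},\qquad \ell^{B+2}=L^{1/2},\qquad L^{J/2}\ge\delta^{-7},
\end{equation}
such that the following hold with probability at least $1-m^{-D-3}$.
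\begin{itemize}
\item[(a)] $|F|\le\log m$ on $\IR^2$. Hence $[\partial^\alpha F]\le\log m$ on $\IC^2$ for all $\alpha$.
\item[(b)] There are at most $B$ points $z^i$ such that $\max([F],[\nabla F])\ge\delta$ at each point of $\ID(3L)$ whose distance from every $z^i$ is at least $1/L$.
\item[(c)] Every disc of radius $\delta^2$ in $\{|\zeta|<3L\}$ contains a point $\zeta$ with $\max([F],[F^\sharp])(\zeta,w)\ge\tau$ for all $|w|\le3L$.
\item[(d)] For all complex $|w|\le3L$ and integers $|j|\le\ell$, the function $F(\cdot,w)$ is not identically zero and has at least $2J$ zeros, counted with multiplicity, in $|\zeta-j|<\sqrt\ell$.
\end{itemize}
Properties (c) and (d) also hold with the two variables exchanged.
\end{prop}

Assume (a)--(d), and let $u$ be arbitrary. Define the intensity error and its local size by
\[
E=GG^\sharp-FF^\sharp,\qquad \cE(w)=\sup_{v\in\IR^2}\frac{|E(v)|}{(1+|v-w|)^4}\quad(w\in\IR^2),\qquad\eta=\cE(0).
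\]
Until the end of Section \ref{sec:div} we suppose $\eta\le\tau^{C_1+3}$. Since $|G|^2=|F|^2+E$ on $\IR^2$, \eqref{PL} gives
\begin{equation}\label{size}
[G],\ [\nabla G],\ [G^\sharp],\ [\nabla G^\sharp]\le L^9,\qquad |E|,\ |\nabla E|\le\eta L^9e^{2\phi}\qquad\text{on }\ID(3L).
\end{equation}

\subsection{Two types of zeros}

Let $\cR$ be the set of points of $\ID(2L)$ at distance more than $2/L$ from every $z^i$. Let $z\in Z\cap\cR$, and say $|\partial_2F(z)|\ge|\partial_1F(z)|$. By (a) and (b), $\nabla F$ has relative variation $o(1)$ on the bidisc
\[
|v_1-z_1|<\delta^{3/2},\qquad|v_2-z_2|<2\delta^{3/2}.
\]
In this bidisc $Z$ is therefore a holomorphic graph of slope at most $2$ over the first factor.

By (c), the graph contains a point $z'$ with $|z_1'-z_1|\le\delta^2$ and $[F^\sharp](z')\ge\tau$. At $z'$ we have
\[
F^\sharp\nabla F=G\nabla G^\sharp+G^\sharp\nabla G-\nabla E,
\]
so $\tau\delta/2\le L^9([G]+[G^\sharp]+\eta)$. Hence $[G](z')\ge\tau^2$ or $[G^\sharp](z')\ge\tau^2$. Suppose the latter.

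We recall the minimum modulus theorem \cite[Lecture 11]{Levin}. If $V$ is holomorphic on $|s|\le6r$, with $V(0)=1$ and $|V|\le M$, then $|V|\ge M^{-C}$ on some circle $|s|=r'\in[r/2,r]$, where $C$ is absolute. Apply it to $G^\sharp/G^\sharp(z')$ on the graph, with $s=v_1-z_1'$, $r=20\delta^2$ and $M=\tau^{-3}$. Since $G=E/G^\sharp$ on $Z$, we get
\[
[G]\le\eta':=\tau^{-C_1}\eta
\]
on that circle and, by the maximum principle, inside it. This defines the absolute constant $C_1$.

Say that $z$ has \emph{type I} if $[G]\le\eta'$ at all points of $Z$ within $9\delta^2$ of $z$, and $[G^\sharp]\ge\tau^2$ at some point of $Z$ within $3\delta^2$ of $z$. Define \emph{type II} by exchanging $G$ and $G^\sharp$. We have shown that every point of $Z\cap\cR$ has a type. Since $\eta'<\tau^2$, the type is unique and locally constant.

\subsection{Constancy of the type}

The next step replaces irreducibility. It is an approximate, local version of the classical residue arguments for plane curves \cite[Chapter 5]{GH}.

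Take the closed unit discs about both coordinates of all the $z^i$. By merging intersecting discs, enclose them in a union $\cN\subset\IC$ of disjoint closed discs whose radii sum to at most $2B$. Put $\cU=\ID(3\ell)\setminus(\cN\times\cN)$, a subset of $\cR$.

\begin{prop}\label{prop:type}
All points of $Z\cap\cU$ have the same type.
\end{prop}

\begin{proof}
Fix $w\notin\cN$ with $|w|<3\ell$. We first show that all zeros $(\zeta,w)$ with $|\zeta|<3\ell$ have one type. If not, (d) provides zeros $\zeta_1,\dots,\zeta_J$ of one type, counted with multiplicity, and a zero $\zeta_0$ of the other type. Let $X$ be the set of points of $Z\cap\cR$ that have the type of $(\zeta_0,w)$. It is a Riemann surface, and it is closed in $\cR$.

Let $p(z_1)=\prod_{j=1}^J(z_1-\zeta_j)$ and $J'=J(B+1)$. Choose $s=\pm1$ with $s\Im w=|\Im w|$. With $\sinc v=\sin v/v$, put
\[
\Theta(z_2)=e^{-\im s(1-1/\ell)(z_2-w)}\,\sinc^{J'}\!\Big(\frac{z_2-w}{J'\ell}\Big)\prod_i\Big(\frac{z_2-z_2^i}{w-z_2^i}\Big)^J .
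\]
Then $\Theta(w)=1$. Each fraction in the product has modulus at most $1+|z_2-w|$, so
\begin{equation}\label{Theta}
|\Theta(z_2)|\lesssim\ell^{JB}\big(1+|z_2-w|/\ell\big)^{-J}e^{|\Im z_2|-|\Im w|}.
\end{equation}
Within $3/L$ of some $z_2^i$, the bound improves by a factor $L^{-J}$.

The form $\sigma_0=dz_2/\partial_1F=-dz_1/\partial_2F$ is holomorphic on $X$ and has norm $1/|\nabla F|\le\delta^{-1}e^{-\phi}$. Consider
\[
\sigma=\frac{\Theta(z_2)\,F(z_1,w)}{(z_1-\zeta_0)\,p(z_1)\,(z_2-w)}\,\sigma_0 .
\]
The quotient $F(z_1,w)/((z_1-\zeta_0)p(z_1))$ is entire. Also, on $Z$,
\begin{equation}\label{divdiff}
\frac{F(z_1,w)}{z_2-w}=-\int_0^1\partial_2F\big(z_1,w+v(z_2-w)\big)\,dv.
\end{equation}
So $\sigma$ can have poles only at the points $(\zeta_j,w)$, and of these only $(\zeta_0,w)$ lies in $X$. This pole is simple, with residue $1/p(\zeta_0)$. To see this, use the coordinate $z_2$ if $\partial_1F\ne0$ there. Otherwise use $z_1$ and \eqref{divdiff}.

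Choose $\chi\in C_c^\infty(\cR)$ with $|d\chi|\lesssim L$, equal to $1$ at the points of $\ID(L)$ at distance at least $3/L$ from every $z^i$. We claim that
\begin{equation}\label{sigma}
|\sigma|\lesssim\delta^{-1}(\log m)\,\ell^{J(B+1)}L^{-J}\qquad\text{on }X\cap\operatorname{supp}d\chi .
\end{equation}
Both the entire quotient above and the function \eqref{divdiff} are $\lesssim(\log m)e^{|\Im z_1|+|\Im w|}$. For the quotient, apply the maximum principle on a circle of bounded radius that stays at distance $1$ from the $\zeta_j$. Near a point $z^i$, or where $|z_2|\ge L$, we have $|z_2-w|\ge1/2$, and $\Theta$ supplies the factor $L^{-J}$. Where $|z_1|\ge L$, we use the bound on \eqref{divdiff}, and $1/p(z_1)$ supplies that factor. This proves \eqref{sigma}.

The surface $X$ is covered by $O((L/\delta^2)^4)$ graphs of area $O(\delta^4)$. Stokes' theorem applied to $\chi\sigma$ now gives
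\[
(6\ell)^{-J}\le\frac1{|p(\zeta_0)|}=\frac1{2\pi}\Big|\int_Xd\chi\wedge\sigma\Big|\le\delta^{-6}\ell^{J(B+1)}L^{-J}.
\]
By \eqref{scales} this says $6^{-J}\le\delta^{-6}L^{-J/2}\le\delta$, which is false for large $m$.

So each of these lines $z_2=w$ has a single type. By continuity of zeros, that type is locally constant in $w$. It is therefore constant on the connected set $\{|w|<3\ell\}\setminus\cN$. The same holds for the lines $z_1=w$. Finally, one of the discs in (d) misses $\cN$. A zero in that disc lies on a line of each family, so the two families have the same type.
\end{proof}

\subsection{Division}\label{sec:div}

Let $H=G-F$ if the common type is I, and $H=G^\sharp$ if it is II. In both cases $[H]\le\eta'$ on $Z\cap\cU$. Put $h=\sup_\cU[H]$.

\begin{prop}\label{prop:div}
There is a holomorphic function $a$ on $\ID(\ell/2)$ with $|a|\lesssim\delta^{-8}h$, such that $[H-aF]\lesssim\delta^{-15}\eta'$ on $\ID(\ell/3)$.
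\end{prop}

\begin{proof}
Let $z\in\cU$ with $[F](z)<\delta$. By (a) and (b), there is a coordinate direction in which
\[
|F-F(z)|\ge\tfrac12\delta re^{\phi(z)}
\]
on every circle of radius $r\le\delta^2$ about $z$. Taking $r=\delta^3$, Rouch\'e's theorem shows that $Z$ passes within $\delta^3$ of $z$ whenever $[F](z)<\delta^5$. Taking $r=\delta^6$, the maximum principle shows that for holomorphic $V$,
\begin{equation}\label{quot}
|V(z)|\lesssim\delta^{-8}\sup_{|v-z|\le\delta^6}[VF](v)
\end{equation}
whenever $[F](z)<\delta^8$. At the other points of $\cU$, \eqref{quot} is trivial.

Enclose the $1$-neighborhood of $\cN$ in a union $\cN'$ of disjoint open discs of total radius $O(B)$. Let $\cU'=\overline{\ID(2\ell)}\setminus(\cN'\times\cN')$. Cover $\cU'$, with bounded overlap, by balls of radius $\delta^6$ centered in $\cU'$.

On each concentric ball of radius $4\delta^6$ we define a holomorphic function $a_\nu$. If $[F]\ge\delta^5$ at the center, put $a_\nu=H/F$. Otherwise $Z$ is a graph near the ball. Let $\Pi$ be the coordinate projection onto this graph, and put $a_\nu=(H-H\circ\Pi)/F$. In both cases $[H-a_\nu F]\lesssim\eta'$ and $[a_\nu F]\lesssim h$.

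By \eqref{quot}, we have $|a_\nu|\lesssim\delta^{-8}h$ on the doubled balls and $|a_\nu-a_{\nu'}|\lesssim\delta^{-8}\eta'$ on their overlaps. A partition of unity then gives a smooth function $a_0$ near $\cU'$ with
\[
|a_0|\lesssim\delta^{-8}h,\qquad|\bar\partial a_0|\lesssim\delta^{-14}\eta',\qquad[H-a_0F]\lesssim\eta'.
\]

Choose $r\in[\ell,2\ell]$ so that the circle $|\zeta|=r$ misses $\cN'$, and set
\[
a(z)=\frac1{(2\pi\im)^2}\oint_{|\zeta_1|=r}\oint_{|\zeta_2|=r}\frac{a_0(\zeta)\,d\zeta_2\,d\zeta_1}{(\zeta_1-z_1)(\zeta_2-z_2)} .
\]
This function has the stated bound on $\ID(\ell/2)$. Let $z\in\ID(\ell/2)$ with $z_2\notin\cN'$. The disc $\{|\zeta_1|\le r\}\times\{z_2\}$ lies in $\cU'$, and so do the discs $\{\zeta_1\}\times\{|\zeta_2|\le r\}$ with $|\zeta_1|=r$. The Cauchy-Pompeiu formula on these discs gives $|a(z)-a_0(z)|\lesssim\ell\delta^{-14}\eta'$. Hence $[H-aF](z)\lesssim\delta^{-15}\eta'$.

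The function $H-aF$ is holomorphic, and the discs of $\cN'$ have bounded radii. The maximum principle in $z_2$ therefore extends the bound to all of $\ID(\ell/3)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

Let $d=\|u-\psi\|$, so that $[G-F]\le d$. We claim that, whatever the size of $\eta$, there are holomorphic functions $a,a'$ on $\ID(\ell/2)$, bounded by $\tau^{-3}d$, with
\begin{equation}\label{local}
|G-F-aF-a'F^\sharp|^2\le\tau^{-C_2}\min(\eta,\eta^2)\qquad\text{on }[-\ell/4,\ell/4]^2.
\end{equation}
There are three cases.
\begin{itemize}
\item If $\eta>\tau^{C_1+3}$, take $a=a'=0$ and use $|G-F|^2\lesssim\log^2m+\ell^4\eta$.
\item For type I, use Proposition \ref{prop:div} with $h\le d$, and take $a'=0$.
\item For type II, let $\tilde a$ be the function in Proposition \ref{prop:div}, and take $a=-1$, $a'=\tilde a^\sharp$. Here $h\le L^9$. Also $d\ge\tau^2$, because $[G]\ge\tau^2$ at a zero of $F$.
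\end{itemize}

For real $w$, the function $F(w+\cdot)$ has the same law as $F$. Take a $T$-periodic square lattice of centers $w$ with spacing between $\ell/10$ and $\ell/8$. With probability at least $1-m^{-D}$, Proposition \ref{prop:reg} holds at all these centers. Then so does \eqref{local}, with $\eta=\cE(w)$.

Glue the local functions by a periodic partition of unity at scale $\ell$. By Cauchy's estimates we obtain smooth $T$-periodic functions $a,a'$ whose derivatives of order $j$ are $O_j(\tau^{-3}d\,\ell^{-j})$. Since $\cE$ varies by a bounded factor on unit squares,
\begin{equation}\label{glue}
\int_{[0,T]^2}|G-F-aF-a'F^\sharp|^2\lesssim\tau^{-C_2}\ell^2\int_{[0,T]^2}\min(\cE,\cE^2).
\end{equation}

Let $e=|G|-|F|$ on the grid $T\mathcal L$, so that $\|e\|\le2\|\,|\Phi u|-|\Phi\psi|\,\|$. The function $E$ is a $T$-periodic trigonometric polynomial of degree at most $m-1$ in each variable, and it is determined by its values on this grid. Hence $E=E_1+E_2$, where $E_1$ interpolates $2|F|e$ and $E_2$ interpolates $e^2$. Parseval's identity and the $L^1$ norm of the Dirichlet kernel give
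\[
\|E_1\|_{L^2}^2+\|E_2\|_{L^1}\lesssim(\log m)^2\|e\|^2 .
\]
Each $E_j$ is reproduced by convolution with a fixed Schwartz function. So $\cE\lesssim\cE_1+\cE_2$, where $\cE_j=|E_j|*(1+|\cdot|)^{-4}$. It follows that $\min(\cE,\cE^2)\lesssim\cE_1^2+\cE_2$, and the right side of \eqref{glue} is at most $\tau^{-C_2-1}\|e\|^2=m^\ep\|e\|^2$.

The $k$-th Fourier coefficients of $a$ and $a'$ are $O_j(\tau^{-3}d\,(\ell|k|/m)^{-j})$ for every $j$. Discarding those with $|k|>m/\sqrt\ell=:m^{1-\ep'}$ therefore changes $aF+a'F^\sharp$ by at most $m^{-D}d$ in $L^2$. Parseval's identity now gives the main estimate, the two arrays being the retained coefficients of $1+a$ and $a'$. The bound on the convolution norms follows from (a).\qed

\section{Stability of ptychographic solution}

From now on, constants depend only on $\kappa$ unless stated otherwise. We begin with elementary bounds on $Q_k$. The set $(\cM^t+k)\setminus\cM^t$ has at least $m|k|$ pixels, and $\zeta=0$ is always admissible. Therefore
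\begin{equation}\label{leak}
\frac{|k|}m\|c\|^2\le Q_k(c)\le\|c\|^2,\qquad|k|\le m/4.
\end{equation}
If $\cM^s$ and $\cM^t$ share $\kappa m^2$ pixels, then $Q_0(c)\ge\kappa|c_s-c_t|^2/2$. By (S2) it follows that
\begin{equation}\label{Q0}
Q_0(c)\gtrsim|c_s-c_t|^2\qquad\text{whenever }\cM^s\cap\cM^t\ne\emptyset .
\end{equation}
A unit vector of mean zero has $|c_s-c_t|\ge|\cT|^{-3/2}$ for some such pair. Thus $n^{-6}\lesssim\Gamma\le1$.

\begin{thm}\label{thm:low}
Under the assumptions of Section \ref{sec:ass}, let $\mu$ be any phase mask, let $\ep>0$, and let $m\ge m_0(\kappa,\ep,D)$. Then $S\ge m^{-\ep}\Gamma$ with probability at least $1-m^{-D}$.
\end{thm}

Theorem \ref{thm:one} reduces the problem to combinations of translates and twins. We must show that the inconsistencies caused by different translates and twins cannot cancel.

\subsection{Translations and reflections}

Let $\psi^t=\mu^tf$, extended by zero, and let $K=m^{1-\ep'}$ with $\ep'>0$ fixed. A \emph{mode} $\lambda$ consists of a map $\pi_\lambda$ of $\IZ_n^2$ and a set $\cT_\lambda$ of windows. There are two kinds:
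\begin{align*}
\text{translations:}\quad&\pi_kx=x-k,\quad|k|\le K,&&\cT_k=\cT,\\
\text{reflections:}\quad&\pi_px=p-x,\quad p\in\IZ_n^2,&&\cT_p=\{t:|p-2t-(m-1,m-1)|\le K\}.
\end{align*}
Let $P_x$ be the orthogonal projection of $\IC^\cT$ onto the complement of the vector $(\mu^t(x))_t$. For $c$ supported in the corresponding set $\cT_\lambda$, put
\[
V_k(x)c=P_x\big(c_t\psi^t(x-k)\big)_t,\qquad V_p(x)c=P_x\big(c_t\overline{\psi^t(p-x)}\big)_t .
\]
The matrix $V_\lambda(x)$ depends on the random phases only through one scalar factor, the phase of $f(\pi_\lambda x)$ or its conjugate. Hence $\bG_\lambda=\sum_xV_\lambda(x)^*V_\lambda(x)$ is deterministic. We have
\begin{equation}\label{diag}
\langle c,\bG_kc\rangle\ge\kappa^2m^2Q_k(c),\qquad\langle c,\bG_pc\rangle\gtrsim m^2\|c\|^2 .
\end{equation}
The first bound is immediate. For the second, let $t\in\cT_p$, and take another window $\cM^s$ that shares $\kappa m^2$ pixels with $\cM^t$. By (S1), $s\notin\cT_p$. All but $O(mK)$ of the shared pixels satisfy $p-x\in\cM^t$, and at each of these $\|V_p(x)c\|^2\ge\kappa^2|c_t|^2/2$. Summing over $x$ and $t$ gives the bound, since each pixel lies in a bounded number of windows.

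\begin{prop}\label{prop:gram}
For any fixed $D'$ and large $m$, with probability at least $1-m^{-D'}$, all families $(c^\lambda)$ satisfy
\[
\sum_x\Big\|\sum_\lambda V_\lambda(x)c^\lambda\Big\|^2\ge\frac12\sum_\lambda\langle c^\lambda,\bG_\lambda c^\lambda\rangle .
\]
\end{prop}

\begin{proof}
The only singular $\bG_\lambda$ belongs to the translation $k=0$. Its kernel consists of the constants, which every $V_0(x)$ annihilates, so we restrict that mode to vectors of mean zero. Let $W_\lambda(x)=V_\lambda(x)\bG_\lambda^{-1/2}$.

By \eqref{leak}--\eqref{diag}, $\|W_\lambda(x)\|\le\beta_\lambda$, where $\beta_k^2=C/(m|k|)$ for translations $k\ne0$ and $\beta_\lambda^2=C/m^2$ for all other modes. Fix a pixel, and consider the modes for which some window of $\cT_\lambda$ comes within $K$ of it. Only $O(K^2)$ of them are reflections, so for these modes
\begin{equation}\label{nu}
\sum\beta_\lambda^2\le\nu:=CK/m .
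\end{equation}

Replace $f(y)$ by $\epsilon_yf(y)$ with independent random signs $\epsilon_y$, which does not change the law, and condition on $f$. The block matrix $(W_\lambda(x))_{x,\lambda}$ becomes $R=\sum_y\epsilon_yR_y$, where $R_y$ retains the blocks with $\pi_\lambda x=y$. We show that $\|R^*R-I\|\le1/2$.

The diagonal blocks of $\sum_yR_y^*R_y$ are identities. Two different maps $\pi_\lambda$ agree at $x$ only if one is a translation $k$, the other is a reflection $p$, and $2x=p+k$. This equation has at most four solutions $x$. By the Cauchy-Schwarz inequality,
\[
\sum_{k,p}\ \sum_{2x=p+k}\|W_k(x)c^k\|\,\beta_p\|c^p\|\lesssim\Big(\sum_k\|c^k\|^2\Big)^{1/2}\Big(\frac{K^2}{m^2}\sum_p\|c^p\|^2\Big)^{1/2}.
\]
Hence $\|\sum_yR_y^*R_y-I\|\lesssim\nu$. The matrix $\sum_yR_yR_y^*$ is block diagonal with blocks $\sum_\lambda W_\lambda(x)W_\lambda(x)^*$, so its norm is at most $\nu$ by \eqref{nu}.

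It remains to bound $\sum_{y\ne y'}\epsilon_y\epsilon_{y'}X_{yy'}$, where $X_{yy'}=R_y^*R_{y'}$. We use decoupling and the noncommutative Khintchine inequality of order two (\cite{HP}; see also \cite[Section 6]{Rauhut}). For integers $r\ge1$ they give
\[
\Big(\mathbb E\Big\|\sum_{y\ne y'}\epsilon_y\epsilon_{y'}X_{yy'}\Big\|^{2r}\Big)^{1/2r}\le CrN^{1/2r}M,
\]
where
\[
M=\max\Big\{\Big\|\sum X_{yy'}X_{yy'}^*\Big\|^{1/2},\ \Big\|\sum X_{yy'}^*X_{yy'}\Big\|^{1/2},\ \|(X_{yy'})_{y,y'}\|,\ \|(X_{yy'}^*)_{y,y'}\|\Big\}.
\]
In $M$ all pairs $y,y'$ are included, and $N=m^{O(D)}$ is the size of the two block matrices.

By the preceding bounds, the first two entries of $M$ are at most $\sqrt{2\nu}$, and the third equals $\|\sum_yR_yR_y^*\|\le\nu$. The fourth matrix is Hermitian. Its block in row $(y,\lambda)$ and column $(y',\lambda')$ is $W_\lambda(x)^*W_{\lambda'}(x)$ if some $x$ satisfies $\pi_{\lambda'}x=y$ and $\pi_\lambda x=y'$, and is zero otherwise. In a given row, each $\lambda'$ determines $x$ and $y'$. It contributes only if $y$ lies in a window of $\cT_{\lambda'}$. The Schur test with weights $\beta_\lambda$, together with \eqref{nu}, bounds the norm by $\nu$.

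Thus $M\le\sqrt{2\nu}\lesssim m^{-\ep'/2}$. Markov's inequality with $r=\lceil\log m\rceil$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

Apply Theorem \ref{thm:one} to every window, with parameters $\ep/4$ and $10D$. Apply Proposition \ref{prop:gram} with the resulting $K$. All these events hold together with probability at least $1-m^{-D}$.

Given $g$, multiply it by a phase factor so that $d:=\dist(g,f)=\|A^*(g-f)\|$. Put
\[
e=\|\,|A^*g|-b\,\|,\qquad e_0=m^{\ep/4}e+m^{-10D}d .
\]
Theorem \ref{thm:one} provides coefficients $c^\lambda$ such that the arrays
\[
y^t(x)=\sum_kc^k_t\,\psi^t(x-k)+\sum_pc^p_t\,\overline{\psi^t(p-x)}
\]
satisfy $\sum_t\|\mu^tg-y^t\|^2\le e_0^2$. Since $P_x$ annihilates $(\mu^t(x)g(x))_t$, the left side in Proposition \ref{prop:gram} is at most $e_0^2$.

Let $\alpha$ be the mean of the coefficient vector of the translation $k=0$. Subtract $\alpha$ from each entry of that vector, and call the resulting family $\tilde c$. Proposition \ref{prop:gram} and \eqref{diag} give $m^2\Gamma\|\tilde c\|^2\lesssim e_0^2$. The bound on the convolution norms then gives
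\[
\|A^*(g-\alpha f)\|\le e_0+2m(\log m)\|\tilde c\|\lesssim(\log m)\,\Gamma^{-1/2}e_0 .
\]
Moreover $\big||\alpha|-1\big|\,\|A^*f\|\le\|A^*(g-\alpha f)\|+e$. Therefore
\[
d\le2\|A^*(g-\alpha f)\|+e\lesssim(\log m)\,\Gamma^{-1/2}\big(m^{\ep/4}e+m^{-10D}d\big).
\]
Since $\Gamma\gtrsim m^{-6D}$, the last term can be absorbed on the left. For large $m$ we obtain $d^2\le m^\ep\Gamma^{-1}e^2$.\qed

\section{Convergence rate bound}

\begin{thm}\label{thm:up}
Under the assumptions of Section \ref{sec:ass}, let $\mu$ be any phase mask and let $m\ge m_0(\kappa,D)$. Then $S\le1-\gamma^2\le C\Gamma$ with probability at least $1-m^{-D}$, where $C$ depends only on $\kappa$.
\end{thm}

\begin{proof}
Almost surely $b$ has no zero entry. For $h$ as in \eqref{gap} and $s\downarrow0$,
\[
|A^*(f+sh)|-b=s\,\Re(\bar\omega\odot A^*h)+o(s),\qquad\dist(f+sh,f)=s+o(s).
\]
Hence $S\le1-\gamma^2$.

For the second inequality we may assume that $\Gamma$ is smaller than a fixed constant. Let $\Gamma=Q_k(c)$. If $k=0$, we can take $c$ real, because $Q_0$ is a real form, and we put $y^t=\im c_t\psi^t$. If $k\ne0$, we put
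\[
y^t=\im\big(c_t\psi^t(\cdot-k)+\bar c_t\psi^t(\cdot+k)\big).
\]
In both cases $\Phi y^t$ is $\Phi\psi^t$ times a purely imaginary function. Also $y^t$ is supported in a square of side at most $3m/2$ containing $\cM^t$.

We claim that $y=(y^t)_t$ is at distance at least $\kappa m$ from the multiples of $(\psi^t)_t$. For $k=0$ this follows from $\sum_tc_t=0$. For $k\ne0$, consider the autocorrelations of $\psi^t$ at the lags $k$ and $2k$. The pairs of pixels in each of them form disjoint paths, so the terms are independent with uniform phases. By Hoeffding's inequality, all these sums are at most $m^{3/2}$ in modulus with the required probability. Then $\|y^t\|^2\ge2|c_t|^2(\kappa^2m^2-m^{3/2})$ and $|\langle y^t,\psi^t\rangle|\le2|c_t|m^{3/2}$, which proves the claim.

Next we compare $Q_{-k}(\bar c)$ with $Q_k(c)$. If $x$ and $x-k$ lie in the same windows, the summand of $Q_k(c)$ at $x$ is
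\begin{equation}\label{summand}
\min_\zeta\sum_{t:\,x\in\cM^t}\big|c_t\mu^t(x-k)\overline{\mu^t(x)}-\zeta\big|^2 .
\end{equation}
By conjugation this is also the summand of $Q_{-k}(\bar c)$ at $x-k$. Each window contains only $O(m|k|)$ other pixels $x$. So \eqref{leak} gives $Q_{-k}(\bar c)\le Q_k(c)+C|k|/m\lesssim\Gamma$.

Let $(\mu^th)_t$ be the orthogonal projection of $y$ onto the families of this form. Since $|f|\le1$,
\[
\|y-(\mu^th)_t\|\le m\,Q_k(c)^{1/2}+m\,Q_{-k}(\bar c)^{1/2}\lesssim m\sqrt\Gamma .
\]
Consequently $\|\Re(\bar\omega\odot A^*h)\|\lesssim m\sqrt\Gamma$, while $A^*h$ is at distance at least $\kappa m/2$ from $\im\IR A^*f$. Subtract from $h$ its component along $\im f$, which does not change $\Re(\bar\omega\odot A^*h)$, and normalize. Then \eqref{gap} gives $1-\gamma^2\lesssim\Gamma$.
\end{proof}

\begin{rmk}
Let $\tilde b$ be arbitrary noisy data, and let $\hat f$ minimize $\|\,|A^*g|-\tilde b\,\|$ over $g$. Theorem \ref{thm:low} gives
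\[
\dist(\hat f,f)\le2m^{\ep/2}\,\Gamma^{-1/2}\|\tilde b-b\|.
\]
By Theorem \ref{thm:up}, no reconstruction method has noise amplification of smaller order than $\Gamma^{-1/2}$ throughout a neighborhood of $f$.
\end{rmk}

\section{Random, Fresnel and cubic masks}

We now consider the minimalist scheme with $q\ge3$. For $i=1,2$ define the sheared masks
\[
U_i(x)=\mu\big(x+\tfrac m2e_i\big)\overline{\mu(x)},\qquad x\in\IZ^2 .
\]
Each is unimodular on one half of $\cM$ and vanishes elsewhere.

\begin{prop}\label{prop:shear}
With absolute constants,
\[
\Gamma\asymp\min_{(k,\theta)\ne(0,0)}N(k,\theta),\qquad N(k,\theta)=\frac1{m^2}\sum_{i=1}^2\big\|U_i(\cdot-k)-e^{\im\theta_i}U_i\big\|^2,
\]
where $|k|\le m/4$ and $\theta\in\frac{2\pi}q\IZ_q^2$.
\end{prop}

\begin{proof}
The form $Q_k$ is invariant under translations of $\cT$. It is therefore diagonalized by the vectors $c_t=q^{-1}e^{\im\theta\cdot j}$, where $t=\frac m2j$.

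Suppose $x$ and $x-k$ lie in the same four windows. Then \eqref{summand} is comparable to the sum of the squared differences of the numbers $c_t\mu^t(x-k)\overline{\mu^t(x)}$ over the four adjacent pairs of these windows. For the pair $t-\frac m2e_i,\ t$ and $y=x-t$, the squared difference is
\[
q^{-2}\,|U_i(y-k)-e^{\im\theta_i}U_i(y)|^2 .
\]
Summing over $x$ shows that $Q_k(c)$ and $N(k,\theta)$ are comparable up to boundary terms of size $O(|k|/m)$. Both are $\gtrsim|k|/m$, so the boundary terms can be absorbed.
\end{proof}

A mask is thus good exactly when no nonzero translation nearly preserves both $U_1$ and $U_2$ up to $q$-th roots of unity.

\begin{cor}\label{cor:masks}
The following hold with absolute constants.
\begin{itemize}
\item[(i)] Every mask has $\min\{q^{-2},m^{-1}\}\lesssim\Gamma\lesssim q^{-2}$. If the values of $\mu$ at adjacent pixels of $\cM$ differ by at most $\rho$, then $\Gamma\lesssim\rho^2+m^{-1}$.
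\item[(ii)] The Fresnel mask $\mu(x)=\exp\{\im\pi\rho((x_1-\beta_1)^2+(x_2-\beta_2)^2)/m\}$ has
\[
\Gamma\asymp\min\Big\{q^{-2},\ \min_{j\ge1}\Big(\frac jm+\frac1{q^2}\Big\|\frac{jq\rho}2\Big\|_{\IR/\IZ}^2\Big)\Big\}\lesssim n^{-2/3}.
\]
\item[(iii)] The cubic mask $\mu(x)=\exp\{2\pi\im\rho(x_1^3+x_2^3)/(3m^2)\}$ with $0\le\rho\le1$ has
\[
\Gamma\asymp\min\{q^{-2},\ \rho^2+m^{-1}\}.
\]
\item[(iv)] Let $s$ divide $m/2$, and let $\mu$ be constant on $s\times s$ blocks, with independent uniform phases. Then $\Gamma\asymp\min\{q^{-2},s^{-1}\}$ with probability at least $1-Ce^{-c(m/s)^2}$.
\end{itemize}
\end{cor}

\begin{proof}
(i) We have $\min_{\theta\ne0}N(0,\theta)\asymp q^{-2}$ and $N(k,\theta)\gtrsim|k|/m$. For the last assertion take $k=e_1$ and $\theta=0$.

(ii) On its support, $U_i$ is a constant multiple of $e^{\im\pi\rho x_i}$. Hence
\[
N(k,\theta)\asymp\frac{|k|}m+\sum_i|e^{-\im\pi\rho k_i}-e^{\im\theta_i}|^2 .
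\]
The minimum of the $i$-th term over $\theta_i$ is comparable to $q^{-2}\|k_iq\rho/2\|_{\IR/\IZ}^2$, which gives the formula.

If $q^2\ge m$, then $q^{-2}\le(mq)^{-2/3}$. Otherwise let $X=(m/q^2)^{1/3}$. Dirichlet's theorem gives $1\le j\le X$ with $\|jq\rho/2\|_{\IR/\IZ}\le1/X$, and again $\Gamma\lesssim(mq)^{-2/3}$. Recall that $mq=2n$.

(iii) The upper bound follows from (i). For the lower bound let $k_i\ne0$. On a rectangle with sides at least $m/4$, the function $U_i(x-k)\overline{U_i(x)}$ is a unimodular constant times $e^{-2\pi\im\rho k_ix_i/m}$. Since $\rho|k_i|/m\le1/4$, its mean square distance from the constants is $\gtrsim\min(1,\rho^2k_i^2)\ge\rho^2$.

(iv) Taking $k=e_1$ and $\theta=0$ gives $\Gamma\lesssim1/s$. For the lower bound we may assume $m/s\ge8$, by (i). The block values $U_1[v]$ of $U_1$ are independent and uniform.

Each $k\ne0$ moves at least $s/2$ pixels of every block by one common block offset $j\ne0$, with $|j|\le\lceil m/4s\rceil$. There are $P_j\gtrsim(m/s)^2$ pairs of blocks at this offset in the support of $U_1$. The corresponding products $U_1[v-j]\overline{U_1[v]}$ are independent and uniform. By Hoeffding's inequality and a union bound over $j$, their sums have modulus at most $P_j/2$ with the stated probability. In that case $N(k,\theta)\ge m^{-2}(s/2)P_j\gtrsim1/s$ for every $\theta$.
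\end{proof}

\subsection{Effect of the mask}

By (i), the plain mask is the worst possible up to constants. By (iii) and (iv), the cubic mask with $\rho\ge1/q$ and the i.i.d.\ mask ($s=1$) are the best possible. For these masks \eqref{main} gives $1-\gamma=q^{-2}m^{o(1)}$, so the bound of \cite{CF} is sharp up to that factor. The cubic mask is also optimal, up to constants, among all masks with a given bound on the phase gradient.

For the Fresnel mask, fix $q$ and $\rho$ and let $m\to\infty$. If $\rho$ is rational, then (ii) and \eqref{main} give $1-\gamma=m^{-1+o(1)}$. For almost every $\rho$ we have $\|jq\rho/2\|_{\IR/\IZ}\ge j^{-1-o(1)}$, and so $1-\gamma=m^{-2/3+o(1)}$. This supports the choice of irrational $\rho$ in \cite{CF}, for a reason unrelated to twin images.

The gain from irrational $\rho$ is due to the periodic boundary condition. Consider instead any scan satisfying (S1) and (S2) that does not wrap around the torus. With $k=e_1$ and $c_t$ proportional to $e^{-2\pi\im\rho t_1/m}$, every term \eqref{summand} vanishes. Hence $\Gamma\lesssim1/m$ for every $\rho$, however irregular the scan.

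\subsection{Effect of $q$}

Fix the object size $n$, and use a random mask made of $r\times r$ blocks, so that $s=m/r$. By (iv),
\[
\Gamma\asymp\min\{q^{-2},\ rq/n\}.
\]
The first term comes from slow phase drift across the scan, and the second from translation of the exit waves. They balance at $q\asymp(n/r)^{1/3}$, where $\Gamma\asymp(r/n)^{2/3}$. A more complex mask therefore gives a larger gap and a smaller optimal $q$. Both effects were observed numerically in \cite{CF}.

\section{Conclusion and discussion}

We have shown that one explicit quantity $\Gamma$ determines, up to $m^{o(1)}$, both the global stability and the local convergence rate of ptychography with an arbitrary phase mask (Theorems \ref{thm:low} and \ref{thm:up}). For the minimalist scheme, $\Gamma$ is read off from the correlations of two sheared masks (Proposition \ref{prop:shear}). A mask need not be random to be optimal: a cubic phase suffices. A quadratic phase does not, when $q$ is fixed (Corollary \ref{cor:masks}).

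The results concern nonvanishing objects with fully random phases and masks with a sharp square edge. They do not cover smooth objects, or objects with dark regions such as the phantom of \cite{CF}. The threshold $m_0$ given by the proof is very large, so the agreement with the experiments of \cite{CF} is qualitative. We have not determined for which masks the factor $m^{-\ep}$ can be removed, and we make no claim about the convergence of AP or DR from an arbitrary starting point.

\appendix

\section{Regularity of the diffracted field}

We first prove a small-ball estimate. In it, $C$ and $c$ denote positive constants that depend only on $B$ and $\kappa$.

\begin{prop}\label{prop:ball}
Let $2\le\Lambda\le m^c$, and let $z^1,\dots,z^B\in\ID(\Lambda)$ have pairwise distances at least $1/\Lambda$. Then the random vector
\[
\big(e^{-\phi(z^j)}(F(z^j),\nabla F(z^j))\big)_{j\le B}\in\IC^{3B},
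\]
and each of its subvectors, has a density bounded by $\Lambda^C$.
\end{prop}

\begin{proof}
A linear functional of this vector, with coefficients $\mathbf u=(u_j,v_j)_j$, has the form $m^{-1}\sum_x\psi(x)P(\xi_x)$, where
\[
P(\xi)=\sum_j(u_j+\im v_j\cdot\xi)\,e^{\im\xi\cdot z^j-\phi(z^j)} .
\]
We first show that $\sup_{[-1,1]^2}|P|\ge\Lambda^{-C}|\mathbf u|$.

Choose $j$ with $|(u_j,v_j)|$ maximal. Choose a corner of $[-1,1]^2$ at which $|e^{\im\xi\cdot z^j}|=e^{\phi(z^j)}$. Let $\beta\ge0$ be a rescaled smooth bump of integral $1$, supported in the subsquare of side $1/(10\Lambda)$ at that corner. The function $\Psi(z)=\int\beta(\xi)e^{\im\xi\cdot z}d\xi$ satisfies $[\Psi](z^j)\ge1/2$ and $[\nabla\Psi](z^j)\le2$.

There is a polynomial $p$ of degree at most $2B$, with coefficients at most $\Lambda^C$, such that $p\Psi$ vanishes to second order at the other points and
\[
e^{-\phi(z^j)}\big(p\Psi,\nabla(p\Psi)\big)(z^j)=\overline{(u_j,v_j)}/|(u_j,v_j)|.
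\]
Indeed, take one squared linear factor for each other point, and one affine factor to adjust the value and gradient at $z^j$. Integration by parts gives
\[
\int P\cdot p(\im\partial)\beta\,d\xi=|(u_j,v_j)| .
\]
Since $\|p(\im\partial)\beta\|_{L^1}\le\Lambda^C$, the lower bound on $\sup|P|$ follows.

On $[-1,1]^2$ the function $P$ is $C\Lambda|\mathbf u|$-Lipschitz. Hence $|P(\xi_x)|\ge\Lambda^{-C}|\mathbf u|$ for at least $\Lambda^{-C}m^2$ pixels. The Bessel function satisfies $|J_0(s)|\le(1+cs^2)^{-1/4}$. The characteristic function of our vector therefore has modulus
\[
\prod_x\big|J_0\big(|\psi(x)P(\xi_x)|/m\big)\big|\le\Big(1+\frac{\Lambda^{-C}|\mathbf u|^2}{m^2}\Big)^{-\Lambda^{-C}m^2}\le\big(1+\Lambda^{-C'}|\mathbf u|^2\big)^{-4B}.
\]
The last step uses Bernoulli's inequality and $\Lambda\le m^c$. Fourier inversion on $\IC^{3B}$, or on a coordinate subspace, gives the result.
\end{proof}

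\begin{proof}[Proof of Proposition \ref{prop:reg}]
We choose the parameters in the order $\delta,B,L,\ell,J$.

\emph{Property (a).} Hoeffding's inequality on a polynomially fine grid shows that (a) fails with probability at most $m^{C}e^{-c\log^2m}$. On the event (a), moving a point by $r\le1$ changes $F$, $F^\sharp$ and $\nabla F$ by $O(re^\phi\log m)$. We use this below to round points to grids.

\emph{Property (c).} Fix $B_0$ with $\tau^{B_0}\le m^{-D-4}$. A disc of radius $\delta^2$ contains $B_0$ points $\zeta_j$ of $\delta^3(\IZ+\im\IZ)$ lying strictly on one side of the real axis. Suppose (c) fails for this disc. Then there are points $w_j$ on a grid of mesh $\tau$ such that $[F]\lesssim\tau\log m$ at the points $(\zeta_j,w_j)$ and at their complex conjugates. These $2B_0$ points are $\delta^3$-separated. By Proposition \ref{prop:ball} and a union bound, the probability is
\[
\lesssim(L/\delta^3)^{2B_0}(L/\tau)^{2B_0}(\tau\log m)^{4B_0}\delta^{-C},
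\]
where $C$ depends only on $B_0$ and $\kappa$. Choose $\delta^{-1}$ to be a sufficiently small power of $m$. Then this is at most $\tau^{B_0}$ for every $L\le\delta^{-1}$.

\emph{Property (b).} Fix $B\ge4$ with $\delta^B\le m^{-D-4}$. Take a maximal $1/L$-separated subset of
\[
\{z\in\ID(3L):\ \max([F],[\nabla F])(z)<\delta\}.
\]
If it has fewer than $B$ points, then (b) holds. Otherwise round $B$ of them to a grid of mesh $\delta$. By Proposition \ref{prop:ball}, the probability of such a configuration is
\[
\lesssim(L/\delta)^{4B}(\delta\log m)^{6B}L^{C},
\]
where $C$ depends only on $B$ and $\kappa$. This is at most $\delta^B$ if $L$ is a sufficiently small power of $m$. Now choose $\ell$ and $J$ according to \eqref{scales}.

\emph{Property (d).} Put $R=\sqrt\ell$. We claim that for every $|w|\le3L$, every integer $|j|\le\ell$ and each sign, $[F]\ge\delta$ at one of the points
\[
(j+\nu\pm\im R/2,\ w),\qquad\nu=1,\dots,B.
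\]
After rounding $w$, the probability of failure is $\lesssim\ell(L/\delta)^2(\delta\log m)^{2B}L^C$. This too is at most $\delta^B$, provided the exponent of $L$ was chosen small enough.

Suppose now that $F(\cdot,w)$ has fewer than $2J$ zeros in $|\zeta-j|<R$. Let $p$ be the monic polynomial with these zeros, and put $V=e^{-|\Im w|}F(\cdot,w)/p$. The maximum principle, on circles of bounded radius at distance at least $1$ from the zeros of $p$, gives $|V(\zeta)|\lesssim(\log m)e^{|\Im\zeta|}$. So the function
\[
v(s)=R^{-1}\log|V(j+Rs)|
\]
is harmonic in the unit disc and is at most $|\Im s|+o(1)$. By the claim, it is at least $1/2-o(1)$ at points tending to $\im/2$ and to $-\im/2$.

If this happened for arbitrarily large $m$, Harnack's theorem would give a harmonic limit $v\le|\Im s|$ with equality at $\pm\im/2$. The maximum principle on the two half-discs would force $v=|\Im s|$, which is not harmonic. This proves (d).

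The same arguments apply with the variables exchanged. The total probability of failure is $O(m^{-D-4})$.
\end{proof}

\end{document}
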